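# A Short Proof of the Linear Round Lower Bound for Lovász–Schrijver SDP Relaxations of Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the semidefinite programs obtained by applying the LS+ operator of Lovász and Schrijver to the standard linear programming relaxation of Vertex Cover.

Schoenebeck, Trevisan and Tulsiani show that for every $\varepsilon>0$ there are $c_\varepsilon>0$ and infinitely many graphs whose integrality gap is at least $7/6-\varepsilon$ after $c_\varepsilon t$ rounds, where $t$ is the number of vertices. Schoenebeck later gave a simpler proof, based on the absence of narrow refutations of random 3XOR.

We give a short, self-contained proof that uses no refutations. We make the 3XOR system homogeneous, so that its moment matrix consists of disjoint blocks of ones, and we recover the right-hand sides by conditioning on a single variable.

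## 1 Introduction

Lovász and Schrijver [LS91] introduced two operators that tighten a convex relaxation of a 0/1 program. The first, LS, adds linear constraints on a matrix of new variables. The second, LS+, also requires this matrix to be positive semidefinite. A few rounds of LS+ capture several well-known approximation algorithms, so it is natural to ask what many rounds can achieve.

For Vertex Cover, Kleinberg and Goemans [KG98] prove that the integrality gap after one round of LS+ is $2-o(1)$. Georgiou, Magen, Pitassi and Tourlakis [GMPT07] extend this to a slowly growing number of rounds. Schoenebeck, Trevisan and Tulsiani [STT07], building on Alekhnovich, Arora and Tourlakis [AAT05] and on Feige and Ofek [FO06], prove a gap of $7/6-\varepsilon$ after a linear number of rounds. Their graphs come from random 3XOR instances. Their proof is a strategy in a prover-adversary game, which repairs the expansion of the instance after every move.

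The simplest earlier proof known to us is due to Schoenebeck [Sch08], whose central construction was also found by Grigoriev [Gri01]. It gives the same gap in the Lasserre hierarchy, which refines LS+ by a theorem of Laurent [Lau03]. This route has four steps.

1. Introduce derivations of bounded width, and show by the method of Ben-Sasson and Wigderson [BSW01] that an expanding instance has no narrow refutation.
2. Give every derivable monomial its derived sign, and check that this is well defined.
3. Group the monomials into equivalence classes, choose representatives, and check that the signs multiply consistently. This gives vectors for the 3XOR instance.
4. Turn these into Lasserre vectors for the graph, and pass from Lasserre to LS+.

Recent treatments of the 3XOR bound, such as [DFHT21, Lemma 2.1] and [ZRL26, Lemma 3.1], still go through narrow derivations.

### Our Result

We reprove the theorem of [STT07] in full: for every $\varepsilon>0$, there are infinitely many graphs on which the gap is at least $7/6-\varepsilon$ after $c_\varepsilon t$ rounds of LS+, where $t$ is the number of vertices. The proof gives $c_\varepsilon=\Omega(\varepsilon^{10})$ as $\varepsilon\to0$. The only outside result it uses is Hoeffding's bound for fair coins.

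The idea is to replace each right-hand side $-1$ by a new variable $x_0$. The resulting system is satisfiable, and we work with it instead of the original one. We give a monomial the value 1 if it is a product of few equations, and the value 0 otherwise. This definition involves no derivations and no signs, so steps 1 and 2 are not needed. Step 3 becomes the observation that a matrix made of disjoint blocks of ones is positive semidefinite. In place of step 4, a short induction shows that conditioning on any event of low degree gives an LS+ solution. We apply it to the event $x_0=-1$, which restores the right-hand sides at the cost of one unit of degree.

Most of the ingredients are old. The graph is that of [FGL+96], as used in [FO06, STT07], and the estimates for random instances are standard. Proving positivity through equivalence classes is the idea of [Gri01, Sch08]. Truncating by the number of equations, rather than by width, is what pseudo-calibration [BHK+16] does when applied to XOR. The induction is a functional form of the usual comparison between the hierarchies [Lau03]. Replacing a constant by a variable is also a familiar device; see [GW95], or the solution groups of [CLS17]. Our contribution is to use this device to remove the signs from the positivity argument and to let the conditioning put them back. We have not seen this done before.

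## 2 The Lovász–Schrijver Method

### 2.1 Definitions

Let $G$ be a graph on the vertices $1,\dots,t$. The cone $VC(G)$ consists of the vectors $(y_0,\dots,y_t)$ with
$$y_0\ge0,\qquad 0\le y_v\le y_0\ \text{ for every vertex } v,\qquad y_u+y_v\ge y_0\ \text{ for every edge } uv .$$

**Definition 1** *Let $K\subseteq\mathbb R^{t+1}$ be a convex cone. The cone $N_+(K)$ consists of the vectors $\mathbf y$ for which there is a symmetric positive semidefinite matrix $Y$, with rows $Y_0,\dots,Y_t$, such that for all $v\in\{0,\dots,t\}$,*
$$Y_{0,v}=Y_{v,v}=y_v,\qquad Y_v\in K,\qquad Y_0-Y_v\in K .$$
*We call $Y$ a* protection matrix *for $\mathbf y$. We put $N_+^0(K)=K$ and $N_+^r(K)=N_+(N_+^{r-1}(K))$.*

The relaxation after $r$ rounds minimizes $\sum_{v=1}^t y_v$ over the vectors $\mathbf y\in N_+^r(VC(G))$ with $y_0=1$. Its *integrality gap* is the minimum size of a vertex cover divided by this optimum. Dropping semidefiniteness gives LS. This can only enlarge the cones, so our lower bound holds for LS too.

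### 2.2 Protection Matrices from Conditioning

Consider real functions of finitely many variables $x_i\in\{-1,1\}$. A *monomial* is a product of distinct variables, possibly the empty product 1. Monomials are multiplied using $x_i^2=1$. Every function is a unique linear combination of monomials. This defines its degree, and $\deg(pq)\le\deg p+\deg q$.

An *event* is a function with values in $\{0,1\}$. A linear functional $L$ on functions is *$d$-positive* if $L(q^2)\ge0$ whenever $\deg q\le d$.

**Lemma 2** *Let $L$ be $d$-positive. Let $f_1,\dots,f_t$ be events of degree at most 3 such that $f_u+f_v\ge1$ for every edge $uv$ of $G$, and put $f_0=1$. For every integer $r\ge0$ and every event $g$ of degree at most $d-3r-3$,*
$$\mathbf y(g):=\big(L(gf_0),L(gf_1),\dots,L(gf_t)\big)\in N_+^r(VC(G)).$$

PROOF: We use induction on $r$. Let $r=0$. The functions $g$, $gf_v$, $g(1-f_v)$ and, for an edge $uv$, $g(f_u+f_v-1)$ are events of degree at most $d$. Each equals its own square, so $L$ is non-negative on it. These are the inequalities that define $VC(G)$.

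For $r\ge1$, take the symmetric matrix $Y_{u,v}=L(gf_uf_v)$. Since $f_v^2=f_v$, we have $Y_{0,v}=Y_{v,v}=L(gf_v)$. Since $g^2=g$, every real vector $\mathbf z$ satisfies
$$\mathbf z^{T}Y\mathbf z=L\Big(\big(g\textstyle\sum_v z_vf_v\big)^2\Big)\ge0 .$$
Finally, $Y_v=\mathbf y(gf_v)$ and $Y_0-Y_v=\mathbf y(g(1-f_v))$. Both events have degree at most $d-3(r-1)-3$, so both vectors lie in $N_+^{r-1}(VC(G))$ by induction. $\Box$

## 3 Overview of Our Result

A 3XOR instance $\varphi$ is a list of $m$ equations $x_ix_jx_l=b$, each on three distinct $\pm1$ variables, with $b\in\{-1,1\}$. We call $\varphi$ *$k$-expanding* if, for every set of $s\le k$ equations, at least $s/2$ variables occur in exactly one equation of the set.

The graph $G_\varphi$ has four vertices for each equation, labeled by the four assignments to its variables that satisfy it. Two vertices are adjacent if their labels disagree on some variable.

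The first lemma says that expansion alone keeps the optimum of the relaxation low.

**Lemma 3 (Main)** *Let $r\ge0$ be an integer and let $\varphi$ be a $(24r+32)$-expanding instance with $m$ equations. Then $N_+^r(VC(G_\varphi))$ contains a vector with $y_0=1$ and $\sum_{v\ge1}y_v=3m$.*

The second supplies expanding instances that are far from satisfiable.

**Lemma 4** *Let $\varepsilon>0$, $\beta=\lceil2/\varepsilon^2\rceil$ and $\gamma=(100\beta)^4$. For every $n\ge1$ there is an $(n/\gamma)$-expanding instance with $m=\beta n$ equations in which no assignment satisfies more than $(1/2+\varepsilon)m$ equations.*

We prove Lemma 3 in Section 4 and Lemma 4 in the Appendix. Together they give the theorem.

**Theorem 5** *For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that, for infinitely many $t$, some graph on $t$ vertices has integrality gap at least $7/6-\varepsilon$ after $c_\varepsilon t$ rounds of LS+.*

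PROOF: For any integer $r\ge4$, take $\varphi$ from Lemma 4 with $n=32\gamma r$. The graph $G_\varphi$ has $t=4m=128\beta\gamma r$ vertices, so $r=c_\varepsilon t$ for $c_\varepsilon=1/(128\beta\gamma)$. Since $32r\ge24r+32$, Lemma 3 shows that the optimum after $r$ rounds is at most $3m$.

The vertices of an independent set belong to distinct equations. Their labels extend to a common assignment, which satisfies all these equations. So independent sets have at most $(1/2+\varepsilon)m$ vertices, and vertex covers have at least $(7/2-\varepsilon)m$. The gap is therefore at least $7/6-\varepsilon/3$. $\Box$

## 4 The Fractional Solution

Throughout this section $d=3r+4$, and $\varphi$ is an $8d$-expanding instance, as in Lemma 3. Let $x_0$ be a new variable. To an equation $C$ of the form $x_ix_jx_l=b$ we attach the monomial
$$\chi_C=\begin{cases}x_ix_jx_l&\text{if } b=1,\\ x_0x_ix_jx_l&\text{if } b=-1.\end{cases}$$
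When $x_0=-1$, the equation $C$ holds exactly if $\chi_C=1$.

For a set $S$ of equations, write $\chi_S=\prod_{C\in S}\chi_C$, so that $\chi_S\chi_T=\chi_{S\triangle T}$. A variable that occurs in exactly one equation of $S$ cannot cancel. Hence
$$\text{if }|S|\le8d,\text{ then }\chi_S\text{ contains at least }|S|/2\text{ variables other than }x_0.\tag{1}$$

### 4.1 Some Intuition

The homogeneous system, in which every $\chi_C$ must equal 1, has the all-ones solution. Under the uniform distribution on its solutions, a monomial has expectation 1 if it is some $\chi_S$, and expectation 0 otherwise. We would like to condition this distribution on $x_0=-1$. If $\varphi$ is unsatisfiable we cannot, because $x_0$ is itself some $\chi_S$.

By (1), however, such a set $S$ must be large. So we use the same formula for the expectations, but keep only small sets $S$. The variable $x_0$ then looks unbiased, and enough positivity remains to condition on it.

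### 4.2 A Matrix of Zeros and Ones

Define a linear functional $L$ by its values on monomials $w$:
$$L(w)=\begin{cases}1&\text{if } w=\chi_S\text{ for some set } S \text{ with }|S|\le4d,\\0&\text{otherwise.}\end{cases}$$

**Claim 6** *$L$ is $d$-positive.*

PROOF: For monomials of degree at most $d$, write $w\sim w'$ if $L(ww')=1$. This relation is symmetric, and it is reflexive because $w^2=\chi_\emptyset$. Suppose that $ww'=\chi_S$ and $w'w''=\chi_T$ with $|S|,|T|\le4d$. Then $ww''=\chi_{S\triangle T}$ has degree at most $2d$, and $|S\triangle T|\le8d$. By (1), $|S\triangle T|\le4d$, so $w\sim w''$.

Thus $\sim$ is an equivalence relation. For $q=\sum_w q_w\,w$ of degree at most $d$, we get
$$L(q^2)=\sum_{w\sim w'}q_wq_{w'}=\sum_{\text{classes }A}\Big(\sum_{w\in A}q_w\Big)^2\ge0.\qquad\Box$$

### 4.3 Putting Everything Together

PROOF OF LEMMA 3: For a vertex $v$, let $f_v(x)$ be 0 if $x$ agrees with the label of $v$, and 1 otherwise. This event depends on three variables, so its degree is at most 3. No $x$ agrees with the labels of two adjacent vertices, so $f_u+f_v\ge1$ on every edge. The event $g=(1-x_0)/2$ has degree $1=d-3r-3$. By Claim 6 and Lemma 2, the vector $\mathbf y=2\,\mathbf y(g)$ lies in the cone $N_+^r(VC(G_\varphi))$.

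It remains to compute its value. Fix an equation $C$. By definition, $L(1)=L(\chi_C)=1$. Also $L(x_0)=L(x_0\chi_C)=0$, since otherwise $x_0=\chi_S$ for a nonempty set $S$ of at most $4d+1$ equations, contrary to (1). Therefore
$$L(g)=L(g\chi_C)=\tfrac12 ,$$
and in particular $y_0=1$.

The four functions $f_v$ belonging to $C$ add up to 3 where $C$ holds, and to 4 elsewhere. Wherever $g\neq0$, their sum is thus $(7-\chi_C)/2$. It follows that
$$\sum_{v\text{ of }C}y_v=L\big(g\,(7-\chi_C)\big)=\tfrac72-\tfrac12=3 .$$
Summing over the $m$ equations gives $3m$. $\Box$

## A Appendix: Proof of Lemma 4

Take three disjoint blocks of $n$ variables. For each of the $m=\beta n$ equations, choose one variable from each block and a right-hand side, all uniformly and independently.

A fixed assignment satisfies the equations independently, each with probability $1/2$. By Hoeffding's bound [Hoe63], it satisfies more than $(1/2+\varepsilon)m$ of them with probability at most $e^{-2\varepsilon^2m}\le e^{-4n}$. So some assignment does this with probability at most $8^ne^{-4n}<1/2$.

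Now fix a set of $s$ equations, where $1\le s\le n/\gamma$, and reveal its $3s$ choices of variables one at a time. Call a choice a *repeat* if it equals an earlier one. Whatever the earlier choices were, this has probability at most $s/n$.

If there are $\rho$ repeats, then $3s-\rho$ distinct variables appear, and at most $\rho$ of them appear more than once. So the set can violate expansion only if $3s-2\rho<s/2$, that is, if $\rho>5s/4$. A union bound over the positions of the repeats shows that this has probability at most $2^{3s}(s/n)^{5s/4}$.

There are at most $(e\beta n/s)^s$ sets of $s$ equations, and $(s/n)^{1/4}\le1/(100\beta)$. Hence expansion fails with probability at most
$$\sum_{1\le s\le n/\gamma}\Big(8e\beta\,(s/n)^{1/4}\Big)^s\le\sum_{s\ge1}\Big(\frac{8e}{100}\Big)^s<\frac13 .$$
The two failure probabilities add up to less than 1, so some instance has both properties. $\Box$
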